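# MAXIMUM-MARGIN CLASSIFICATION AND FEATURE CONVERGENCE FOR ATTENTION TRAINED BY STOCHASTIC GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the late phase of training for smooth attention networks of any depth with a factorized linear head, under exponential or logistic loss. The optimizer is mini-batch gradient descent with momentum and a small fixed step, started at a low-loss checkpoint. We prove that the iterates are asymptotic to a single exact gradient-flow trajectory. After $k$ steps the distance is $O(k^{-1/2+\epsilon})$ with high probability for independent batches, and $O(k^{-1+\epsilon})$ for shuffled or full batches. It follows that every attention probability converges, as do the normalized sample weights. The head approaches the hard-margin SVM of the current features even when these are unbounded. Bounded features converge, and we then obtain an ordinary $n$-point SVM and the exact leading term of the loss. The main tool is a shadowing theorem for definable gradient flows that assumes neither convexity nor hyperbolicity.

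## 1 INTRODUCTION

A classifier that already fits its training set keeps changing under gradient-based training, and the implicit bias problem asks where it ends up. The answer is the hard-margin separator for linear models (Soudry et al., 2018), and a KKT direction of a margin problem for homogeneous networks (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Softmax attention is not homogeneous. Anonymous (2027, Theorem 4.4) nevertheless proved a margin theorem for one attention head followed by three linear factors, trained by gradient flow or full-batch descent. The unit-margin classifier converges to the SVM of the set $\mathcal Z_\infty$ of all accumulation points of the signed features. That theorem leaves open whether the features converge, and does not treat mini-batches. Its accompanying loss bounds differ by a factor $(\log t)^{4/3}$.

We resolve these points for the larger class of predictors

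$$f_\Theta(X)=h(A;X)^\top v,\qquad v=W_1W_2\cdots W_L,$$

where $h$ may be a smooth transformer with any number of layers and heads. All parameters are trained.

### 1.1 Main Results

We retain the low-loss hypothesis $n\mathcal L(\Theta_0)<\ell(0)$. Part I contains the results on training, and Part II the theorem on gradient flows behind them.

**Our Contribution.** Under a deterministic condition on how often each example is sampled, small steps keep training stable (Theorem 4.1). Every stable run, whatever its step size, is asymptotic to one exact gradient-flow trajectory, and the exponent in this approximation is optimal up to an arbitrarily small loss (Theorem 4.2). We deduce the following strengthening of the earlier margin theorem (Theorem 4.3).

| | Anonymous (2027) | This paper |
|---|---|---|
| Feature map | one attention head | any depth, possibly unbounded |
| Optimizer | flow, full-batch descent | also mini-batches and momentum |
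| Attention and sample weights | subsequential limits | limits |
| SVM constraints, bounded features | a compact set $\mathcal Z_\infty$ | $n$ limit features |
| Loss, bounded features, $L=3$ | between orders $t^{-1}(\log t)^{-8/3}$ and $t^{-1}(\log t)^{-4/3}$ | $\sim[3\gamma_\infty^{2/3}\,t(\log t)^{4/3}]^{-1}$ |

Part II shows that a very accurate approximate solution of a definable gradient equation is asymptotic to an exact one (Theorem 5.1). We derive this from the recent non-oscillation theorem of Do et al. (2026b), which concerns exact solutions only.

## 2 RELATED WORK

**Maximum-margin dynamics.** The closest work is Anonymous (2027). We use its soft-minimum representation of the two losses, and its observation that the margin argument of Lyu & Li (2020) needs homogeneity only in the head. Balancing and rank-one alignment of linear factors come from Du et al. (2018) and Ji & Telgarsky (2019). Cai et al. (2025) treat near-homogeneous networks, a class that excludes softmax attention and normalization.

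**Stochastic and momentum methods.** For linear predictors, fixed-step SGD and momentum retain the maximum-margin bias (Nacson et al., 2019; Wang et al., 2022). For homogeneous networks, Schechtman & Schreuder (2025) show that normalized SGD iterates approach the critical set of the margin. These results do not cover trainable softmax features.

**Definable gradient flows.** Do et al. (2026a) prove directional convergence of definable gradient trajectories. Non-oscillation was proved by Ding (2026) for convergent analytic trajectories, and by Do et al. (2026b) in every o-minimal structure, including at infinity. For exact gradient flow, convergence of the attention weights is an immediate consequence of the last result, and we claim no novelty for it. That result does not apply directly to SGD, whose sampling errors are not definable and do oscillate.

**Shadowing.** Classical shadowing results use convexity or hyperbolicity (Orvieto & Lucchi, 2019), or compare the decay of the errors with the contraction rate of the flow (Benaïm & Hirsch, 1996). We assume none of these. Our linear estimate combines the transport equation of Kato (1950) with the standard dichotomy argument (Coppel, 1978). The new step uses the generic o-minimal structures of Le Gal (2010) to show that a dichotomy must eventually hold.

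## 3 PRELIMINARIES

### 3.1 Data and jointly trained attention networks

Unless another o-minimal structure is named, *definable* means definable with real parameters in the real exponential field, which is o-minimal (Wilkie, 1996). We call a map between Euclidean spaces *regular* if it is definable, smooth, and each partial derivative of order zero or higher has at most polynomial growth.

Regular maps are closed under sums, products and composition. They include polynomials, softmax, log-sum-exp, tanh, SiLU, and layer or RMS normalization with a positive stabilizing constant. In a transformer built from these operations, all logits, attention probabilities and features on a fixed input are regular functions of the parameters.

The training set is $\{(X_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,1\}$. The parameters are $\Theta=(A,H)$, where $H=(W_1,\dots,W_L)$, $L\ge1$, and $W_L$ is a column vector. Write

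$$s_i=y_ih(A;X_i),\qquad m_i=s_i^\top v,\qquad q=\min_i m_i .$$

The model of Anonymous (2027) is the case $L=3$, $A=(Q,K)$ and $h(A;X_i)=X_i^\top\mathrm{softmax}(X_iKQ^\top q_i/\sqrt d)$, with fixed query vectors $q_i$. Its features are bounded.

### 3.2 Losses, scales, and normalized margins

Let $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. With Euclidean norms on parameters, set

$$\mathcal L=\frac1n\sum_i\ell(m_i),\qquad \alpha=\ell^{-1}(n\mathcal L),\qquad r=\frac{\|H\|^2}{L},\qquad \Psi=\frac{\alpha}{r^{L/2}},\qquad \pi_i=\frac{\ell'(m_i)}{\sum_j\ell'(m_j)} .$$

When $q>0$, let $\mathrm{SVM}(s)$ be the vector $w$ of least norm satisfying $s_i^\top w\ge1$ for all $i$.

### 3.3 Optimization dynamics

Gradient flow is $\dot\Theta=-\nabla\mathcal L(\Theta)$. Put $g_i=n^{-1}\nabla[\ell(m_i)]$. Mini-batch descent with step $\eta$ and momentum $\mu\in[0,1)$ is

$$U_{k+1}=\mu U_k+(1-\mu)\sum_i\xi_{ki}\,g_i(\Theta_k),\qquad \Theta_{k+1}=\Theta_k-\eta U_{k+1},\qquad U_0=0. \tag{1}$$

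Here $\xi_{ki}\in[0,n]$ is $n$ times the fraction of batch $k$ occupied by example $i$. Ordinary gradient descent has $\xi_{ki}=1$ and $\mu=0$. We write $\mathcal T=t$ for the flow and $\mathcal T=\eta k$ for (1).

## 4 PART I: IMPLICIT BIAS OF STOCHASTIC JOINT TRAINING

In this section, we compare the iteration (1) with gradient flow and describe its limit.

### 4.1 Model properties and training assumptions

**(A1) Model and loss.** Each map $A\mapsto h(A;X_i)$ is regular, and $\ell$ is one of the two losses above.

**(A2) Low-loss checkpoint.** $n\mathcal L(\Theta_0)<\ell(0)$.

**(S1) Balanced sampling.** There are $B>0$ and $\nu\in[0,1)$ such that $\Delta_{ki}=\sum_{j<k}(\xi_{ji}-1)$ satisfies $|\Delta_{ki}|\le Bk^\nu$ for all $k\ge1$ and all $i$.

Full batches satisfy (S1) with $\nu=0$. So do epochs split into equal batches, in any order. For independent uniform batches and $\nu>1/2$, Hoeffding's inequality gives

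$$\Pr(|\Delta_{ki}|>Bk^\nu)\le2\exp(-2B^2k^{2\nu-1}/n^2).$$

Hence (S1) holds with probability at least $1-\delta$ for a constant $B=B(n,\nu,\delta)$, and almost surely for some finite $B$.

### 4.2 Stability and approach to a gradient flow

**Theorem 4.1 (Stability).** *Assume (A1), (A2) and (S1). There is $\eta_\star>0$, depending only on the model, the data, $\Theta_0$, $\mu$, $B$ and $\nu$, such that for $0<\eta\le\eta_\star$,*

$$\mathcal L(\Theta_k)=O(1/k),\qquad \|\Theta_k\|=O(\log k). \tag{2}$$

This is the only place where the step must be small. The bounds (2) also hold for every descent run covered by Anonymous (2027), by Theorem 4.3 of that paper.

**Theorem 4.2 (Shadowing of training).** *Assume (A1) and (S1), and consider a run of (1), with any $\eta>0$, that satisfies (2). For every $\kappa\in(0,1-\nu)$ there is a gradient-flow trajectory $\Theta^\circ$, defined for all large times, such that*

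$$\|\Theta_k-\Theta^\circ(\eta k)\|=O(k^{-\kappa}).$$

The trajectory $\Theta^\circ$ depends on the batches and need not pass through $\Theta_0$.

The exponent cannot exceed $1-\nu$ when $\nu>0$. Take the exponential loss, $L=1$, $\mu=0$, and two fixed features $s_1=(1,0)^\top$, $s_2=(0,1)^\top$. The coordinates of the iterates satisfy $e^{v_{k,i}}=\eta(k+\Delta_{ki})/2+O(\log k)$, while every flow has $e^{v_i(t)}=t/2+\text{const}$. Along any subsequence with $|\Delta_{k1}|\asymp k^\nu$, the distance is at least of order $k^{\nu-1}$.

### 4.3 Feature convergence and asymptotic margin bias

**Theorem 4.3 (Feature convergence and margin bias).** *Consider gradient flow under (A1)–(A2), or any run as in Theorem 4.2. The following hold as $\mathcal T\to\infty$.*

1. *Every regular real function of $\Theta$ has a limit in $[-\infty,\infty]$. In particular, $\pi\to\pi^\infty$. In a network built as in Section 3.1, every attention probability converges, in every layer and on every input.*

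2. *We have $r\to\infty$ and $q/\log\mathcal T\to1$. The normalized head $H/\sqrt r$ converges, $v/r^{L/2}$ converges to a unit vector $u_\infty$, and*
$$\frac{\|v/q-\mathrm{SVM}(s)\|}{\|\mathrm{SVM}(s)\|}\longrightarrow0 .$$

3. *Suppose the training features stay bounded. Then $s_i\to s_i^\infty$ for each $i$, and $q/\|v\|\to\gamma_\infty\in(0,\infty)$. Both $v/q$ and $v/\log\mathcal T$ converge to*
$$w_\infty=\frac{u_\infty}{\gamma_\infty}=\mathrm{SVM}(s^\infty)=\frac1{\gamma_\infty^2}\sum_i\pi_i^\infty s_i^\infty, \tag{3}$$
*and $\pi^\infty/\gamma_\infty^2$ is a vector of KKT multipliers for this SVM. Moreover,*
$$\mathcal L\sim\frac{1}{L\,\gamma_\infty^{2/L}\,\mathcal T(\log\mathcal T)^{2-2/L}} . \tag{4}$$

For the single-head model, Theorem 4.3 contains Theorem 4.4 of Anonymous (2027) and shows that $\mathcal Z_\infty=\{s_1^\infty,\dots,s_n^\infty\}$. Formula (4) answers the question of matching loss rates raised in that paper's conclusion.

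### 4.4 Why the features converge

Summation by parts absorbs the momentum and the sampling errors into a small shift of the iterates. The shifted sequence solves the flow equation up to a relative error of about $k^{\nu-1}$. The parameters grow only logarithmically, so this error is exponentially small on their scale. Part II then supplies an exact trajectory nearby.

Along an exact trajectory, definable quantities and ratios of their derivatives have limits. L'Hôpital's rule therefore lets us differentiate asymptotic relations. Applied to $W_1$, it gives the SVM certificate. Applied to $r$, it gives (4). Appendices A, B and F contain the proofs.

## 5 PART II: SHADOWING FOR DEFINABLE GRADIENT FLOWS

In this section, we state the general shadowing theorem and the results used to prove it. The notation here and in Appendices C–E is independent of the learning problem.

### 5.1 Two results on o-minimal structures

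**Fact 1 (Do et al., 2026b).** *Fix an o-minimal structure on the real field. Let $V:\mathbb R^p\to\mathbb R$ and a symmetric positive-definite matrix field $M$ on $\mathbb R^p$ be $C^1$ and definable in it. Suppose that $M-I$ and its first derivatives decay faster than every power of $\|z\|$. If $z'=M(z)^{-1}\nabla V(z)$ on a half-line and $\|z\|\to\infty$, then $z$ is eventually inside or eventually outside each definable set.*

This is a case of their Theorem 1.3, with the inversion $y\mapsto y/\|y\|^2$ and conformal factor one. That theorem requires $R(y)M(y/\|y\|^2)R(y)$, where $R(y)=I-2yy^\top/\|y\|^2$, to extend to a definable locally Lipschitz metric near $0$. Since $R^2=I$, our decay assumption gives a $C^1$ extension with value $I$.

**Fact 2 (Le Gal, 2010; Speissegger, 1999).** *Let $f\in C^\infty(\mathbb R)$. Suppose that for any distinct $z_1,\dots,z_j$ there is $C$ such that, for every $m$, the $j(m+2)$ numbers $z_i,f(z_i),\dots,f^{(m)}(z_i)$ have transcendence degree at least $j(m+2)-C$ over $\mathbb Q$. Then $f|_{[0,1]}$ and $\exp$ are definable in a common o-minimal structure.*

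Le Gal calls such functions strongly transcendental and proves that their restrictions generate o-minimal structures. Speissegger's Pfaffian closure then adjoins $\exp$.

### 5.2 Asymptotic shadowing

**Theorem 5.1 (Asymptotic shadowing).** *Let $F,E:\mathbb R^D\to\mathbb R$ be regular and let $a,C_0>0$. Suppose a locally Lipschitz curve $x$ satisfies, for almost all large $\tau$,*

$$\|x(\tau)\|\le\tau^{C_0},\qquad E(x(\tau))\ge\tau^a,\qquad \|x'(\tau)-\nabla F(x(\tau))\|\le e^{-E(x(\tau))-\tau^a}.$$

*Then some solution of $(x^\circ)'=\nabla F(x^\circ)$ satisfies $\|x(\tau)-x^\circ(\tau)\|\le e^{-E(x(\tau))}$ for all large $\tau$.*

**Proof mechanism.** While the expanding and contracting subspaces of the Hessian move little, errors can be corrected by integrating backward in the first and forward in the second. We construct a definable function whose zeros along $x$ divide time into such intervals. It remains to show that there is a last zero.

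Otherwise, $x$ is close to infinitely many exact arcs separated by tiny jumps. The jumps may be arbitrarily irregular. Even so, they can be written as *integrals* of one function definable in a suitable o-minimal structure. A differential equation can compute these integrals in an auxiliary variable and then perform the jumps. This produces an exact oscillating trajectory, contrary to Fact 1. Appendices C–E carry out the three steps.

## 6 CONCLUSION

From a low-loss checkpoint, small-step mini-batch training with momentum is asymptotic to one gradient-flow trajectory. This gives limits for the attention probabilities and sample weights, a margin theorem at any depth, and the exact loss rate for bounded features.

The argument uses smoothness and does not cover ReLU. It gives no explicit value for $\eta_\star$. It also does not determine the limit features from the data, since they may depend on the checkpoint and the batches.

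## REFERENCES

Anonymous. Maximum-margin classification with jointly trained softmax attention. Submitted to ICLR, 2027.

M. Benaïm and M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 8:141–176, 1996.

Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. In *ICML*, 2025.

W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.

Y. Ding. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513, 2026.

T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026a.

T. Do, A. Jentzen, and B. Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902, 2026b.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

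Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. In *ICLR*, 2019.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5:435–439, 1950.

O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.*, 19:479–492, 2010.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. In *AISTATS*, 2019.

A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. In *NeurIPS*, 2019.

S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.

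D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70):1–57, 2018.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508:189–211, 1999.

B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, and T.-Y. Liu. Does momentum change the implicit regularization on separable data? In *NeurIPS*, 2022.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

## A LOSS IDENTITIES AND PERTURBED FLOWS

In this section, we show that the normalized margin stays positive under small perturbations of the flow.

Following Anonymous (2027), let $I$ range over the singletons of $[n]$ for the exponential loss, and over all nonempty subsets for the logistic loss. With $m_I=\sum_{i\in I}m_i$, we have $\alpha=-\log\sum_Ie^{-m_I}$. Define

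$$P_I=e^{\alpha-m_I},\qquad \omega_i=\sum_{I\ni i}P_I=\frac{\partial\alpha}{\partial m_i},\qquad b=\sum_i\omega_is_i,\qquad \bar m=b^\top v,\qquad \lambda=-\frac{\ell'(\alpha)}n .$$

Then $\sum_i\omega_i\ge1$ and $\pi_i=\omega_i/\sum_j\omega_j$. The functions $\alpha,\omega_i,\pi_i,b,\bar m$ are regular. Since $\bar m-\alpha$ is the entropy of the probability vector $P$,

$$-\nabla\mathcal L=\lambda\nabla\alpha,\qquad \langle W_j,\nabla_{W_j}\alpha\rangle=\bar m,\qquad \alpha\le\bar m\le\alpha+n\log2. \tag{5}$$

Where $\alpha>0$, these formulas and $\mathcal L=\ell(\alpha)/n$ give

$$\alpha\le q\le\alpha+n\log2,\qquad \frac1{2n}\le e^\alpha\lambda\le e^\alpha\mathcal L\le\frac1n,\qquad \|\nabla\alpha\|\ge\frac{L\alpha}{\|H\|}. \tag{6}$$

As $\alpha\to\infty$, we have $\lambda\sim\mathcal L\sim e^{-\alpha}/n$. Also $\sum_i\omega_i\to1$, because $P_I\le e^{-q}$ for $|I|\ge2$.

**Lemma A.1 (Perturbed flows).** *Assume (A1)–(A2) and fix $\epsilon>0$. There are $\delta,K_0>0$ with the following property. If a Lipschitz curve $Z$ on an interval $[0,t_1]$ starts at $\Theta_0$ and satisfies $\|\dot Z+\nabla\mathcal L(Z)\|\le\delta(1+t)^{-1-\epsilon}$ almost everywhere, then*

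$$\mathcal L(Z(t))\le\frac{K_0}{1+t},\qquad \|Z(t)\|\le K_0\log(2+t).$$

*Proof.* The constants $c,C$ below do not depend on $\delta$ or $t_1$. By (A2), the initial values $\alpha_0,\Psi_0$ are positive. Consider the maximal initial interval on which

$$\alpha\ge\alpha_0/2,\qquad \Psi\ge\Psi_0/2,\qquad \sqrt\delta\,(1+t)^{-1-\epsilon}\le\lambda e^{-\epsilon\alpha/2}. \tag{7}$$

For small $\delta$ these inequalities are strict at $t=0$.

On this interval $\|H\|\le C\alpha^{1/L}$, so (6) gives $\|\nabla\alpha\|\ge c$. The error in the flow equation is therefore at most $\varepsilon\lambda\|\nabla\alpha\|$, where $\varepsilon=C\sqrt\delta\,e^{-\epsilon\alpha/2}\le1/2$. Thus $\alpha$ increases, and

$$\Big|\frac{\dot\alpha}{\lambda\|\nabla\alpha\|^2}-1\Big|\le\varepsilon,\qquad \Big\|\frac{dZ}{d\alpha}\Big\|\le\frac{1+4\varepsilon}{\|\nabla\alpha\|}\le(1+4\varepsilon)\frac{\|H\|}{L\alpha},\qquad \frac{d\log\Psi}{d\alpha}\ge-\frac{4\varepsilon}{\alpha}. \tag{8}$$

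Integration gives $\Psi\ge\Psi_0e^{-C\sqrt\delta}$ and $\|Z\|\le C\alpha$. Regularity of $\alpha$ and (6) now give $c\le\frac d{dt}e^\alpha\le C\alpha^C$. Hence $c(1+t)\le e^\alpha\le C(1+t)\alpha^C$, and so

$$c(1+t)\le e^\alpha\le C(1+t)\log^C(2+t). \tag{9}$$

In particular $\lambda e^{-\epsilon\alpha/2}\ge c(1+t)^{-1-\epsilon}$. For small $\delta$, all of (7) therefore stays strict, and the interval is all of $[0,t_1]$. The conclusions follow from (6), (9) and $\|Z\|\le C\alpha$. □

In particular, gradient flow from $\Theta_0$ exists for all time and satisfies $\alpha\sim\log t$.

## B MINI-BATCH DESCENT WITH MOMENTUM

In this section, we turn the iterates into a perturbed flow and prove Theorems 4.1 and 4.2. The symbol $\tilde O$ hides a constant and a power of $\log(2+t)$, where $t=\eta k$ for the iterates.

Define

$$Z_k=\Theta_k-\frac{\eta\mu}{1-\mu}U_k+\eta\sum_i\Delta_{ki}\,g_i(\Theta_k).$$

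Then $Z_0=\Theta_0$, and substitution in (1) gives

$$\frac{Z_{k+1}-Z_k}{\eta}=-\nabla\mathcal L(\Theta_k)+\sum_i\Delta_{k+1,i}\big[g_i(\Theta_{k+1})-g_i(\Theta_k)\big]. \tag{10}$$

Let $Z$ be the piecewise affine curve with $Z(\eta k)=Z_k$, and put $T_k=1+\eta k$.

**Lemma B.1 (Interpolation error).** *Assume (A1) and (S1), fix $K,\eta_0>0$, and let $\eta\le\eta_0$. Suppose $\mathcal L(\Theta_j)\le K/T_j$ and $\|\Theta_j\|\le K\log(1+T_j)$ for all $j\le k$. Then, on $[\eta k,\eta(k+1)]$,*

$$\|Z-\Theta_k\|+\|Z-\Theta_{k+1}\|=\tilde O(\eta^{1-\nu}T_k^{\nu-1}),\qquad \|\dot Z+\nabla\mathcal L(Z)\|=\tilde O(\eta^{1-\nu}T_k^{\nu-2}),$$

*with constants independent of $\eta$ and $k$.*

*Proof.* Both losses satisfy $|\ell'|,|\ell''|\le\ell$. Hence $\|g_i\|/\mathcal L$, $\|\nabla g_i\|/\mathcal L$ and $\|\nabla\log\mathcal L\|$ are polynomially bounded in $\|\Theta\|$. In particular $g_i(\Theta_j)=\tilde O(1/T_j)$.

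Since $T_k\le T_j(1+\eta_0(k-j))$, summing the geometric weights in (1) gives $U_k,U_{k+1}=\tilde O(1/T_k)$. Thus $\Theta_{k+1}-\Theta_k=\tilde O(\eta/T_k)$.

On a ball of radius $\tilde O(T_k^{\nu-1})$ about $\Theta_k$, the function $\log\mathcal L$ changes by a bounded amount. There $\nabla g_i=\tilde O(1/T_k)$. Finally, $\eta|\Delta_{ki}|$ and $\eta|\Delta_{k+1,i}|$ are $O(\eta^{1-\nu}T_k^\nu)$. Inserting these bounds in the definition of $Z_k$ and in (10) proves both estimates. □

*Proof of Theorem 4.1.* Take $\delta,K_0$ from Lemma A.1 with $\epsilon=(1-\nu)/2$, and put $K=2K_0$ and $\eta_0=1$. We prove the hypothesis of Lemma B.1 by induction. It holds for $k=0$.

Suppose it holds up to $k$. If $\eta$ is below a threshold independent of $k$, Lemma B.1 shows that Lemma A.1 applies on $[0,\eta(k+1)]$. The two bounds therefore hold at $Z_{k+1}$ with constant $K_0$. Passing from $Z_{k+1}$ to $\Theta_{k+1}$ changes both the norm and $\log\mathcal L$ by $O(\eta^{1-\nu})$, uniformly in $k$. For small $\eta$ the bounds hold at $\Theta_{k+1}$ with constant $K$. □

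*Proof of Theorem 4.2.* By (2) and Lemma B.1,

$$\mathcal L(Z)=O(1/t),\qquad \|Z\|=O(\log t),\qquad \dot Z+\nabla\mathcal L(Z)=\tilde O(t^{\nu-2}).$$

Along $Z$ we have $e^\alpha\ge ct$ and $\frac d{dt}e^\alpha\le\tilde O(1)+\tilde O(t^{\nu-2})e^\alpha$. The last coefficient is integrable, so Gronwall's inequality gives (9) for large $t$. In particular $\alpha\sim\log t$.

We next change the clock. For an integer $j\ge1$, the function $F=-(1+\alpha^2)^{-j}$ is regular. Where $\alpha\ge1$,

$$-\nabla\mathcal L=\Lambda\nabla F,\qquad \Lambda=\frac{\lambda(1+\alpha^2)^{j+1}}{2j\alpha}.$$

By (6) and (9), a sufficiently large $j$ gives $c/t\le\Lambda(Z(t))\le C(\log t)^{2j+1}/t$. The clock defined by $\dot\tau=\Lambda(Z)$ then eventually satisfies $c\log t\le\tau\le C(\log t)^{2j+2}$. The curve $x(\tau)=Z(t)$ has $\|x\|=O(\tau)$ and $x'-\nabla F(x)=\tilde O(t^{\nu-1})$.

Choose $\kappa<\kappa'<1-\nu$, and set $E=\kappa'\alpha$ and $a=1/(2j+3)$. Since $E\sim\kappa'\log t$ and $\tau^a=o(\log t)$, Theorem 5.1 applies. It yields an exact solution $x^\circ$ with $\|x^\circ(\tau(t))-Z(t)\|=O(t^{-\kappa'})$.

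To return to physical time, define $t^\circ$ and $\Theta^\circ$ by

$$\frac{dt^\circ}{dt}=\frac{\Lambda(Z(t))}{\Lambda(x^\circ(\tau(t)))},\qquad \Theta^\circ(t^\circ(t))=x^\circ(\tau(t)).$$

Then $\Theta^\circ$ solves gradient flow. The gradient of $\log\Lambda$ is polynomially bounded where $\alpha\ge1$. Hence $dt^\circ/dt=1+\tilde O(t^{-\kappa'})$ and $t^\circ=t+\tilde O(t^{1-\kappa'})$. The speed of $\Theta^\circ$ is $\tilde O(1/t)$, so $\Theta^\circ(t)-Z(t)=\tilde O(t^{-\kappa'})$. The first estimate of Lemma B.1 completes the proof. □

## C SHADOWING BETWEEN SWITCHING TIMES

In this section, we begin the proof of Theorem 5.1. We write $\mathrm{poly}$ for a quantity bounded by a power of $\tau$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-c\tau^a})$ for some $c>0$.

Let $\mathcal D=\partial_\tau+\nabla F\cdot\nabla_x$. If $Y(\tau,x)$ has polynomially bounded derivatives, then its derivative along the given curve is $\mathcal DY+\mathrm{negl}$ almost everywhere.

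**Lemma C.1 (Switching function).** *There are $N$ and a smooth definable function $\Gamma(\tau,x)$, with polynomially bounded derivatives of every order on $\tau\ge1$, such that:*

1. *$|\Gamma|+|\mathcal D\Gamma|\ge\tau^{-N}$ along the curve for all large $\tau$.*
2. *If $\Gamma(\tau,x(\tau))\ne0$ in the interior of a sufficiently late closed interval, bounded or not, then an exact solution stays within $e^{-E(x(\tau))}$ of $x(\tau)$ on that interval.*

*Proof.* Define the symmetric matrices

$$S=\nabla^2F+\langle\nabla E,\nabla F\rangle I,\qquad J=\tau^2S\,(I+\tau^4S^2)^{-1/2}.$$

The entries of $J$ lie in $(-1,1)$ and are definable. Their derivatives are polynomially bounded, as follows from $B^{-1/2}=\frac2\pi\int_0^\infty(B+z^2I)^{-1}dz$ for $B\succeq I$.

List the functions $J_{ij}$ and $\tau^2\mathcal DJ_{ij}$, $i\le j$, as $Y_1,Y_2,\dots$, and give each a shift $c_p\in(0,1)$. Put $\epsilon_0=1/(32D^3)$. Let $\Gamma$ be the product of the following factors:

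- $Y_p-c_p-l\epsilon_0$ for all integers $|l|\le3/\epsilon_0$, when $Y_p=J_{ij}$;
- $Y_p-c_p$, when $Y_p=\tau^2\mathcal DJ_{ij}$.

*Part 1.* Choose $C$ so that, for large integers $k$, all $Y_p$ and $\mathcal DY_p$ are $k^C$-Lipschitz along the curve on $[k,k+1]$. Put $\epsilon_k=k^{-2C-4}$. We bound the measure of two sets of shifts.

First, suppose two factors have absolute value at most $\epsilon_k$ at the same time in $[k,k+1]$. For large $k$ they come from different functions $Y_p$. Their two shifts then lie within $2\epsilon_k$ of one of finitely many plane curves of length $O(k^C)$. Such shifts have measure $O(k^C\epsilon_k)$.

Second, suppose a factor and its $\mathcal D$-derivative have absolute value at most $\epsilon_k$ at the same time. Divide $[k,k+1]$ into $O(\epsilon_k^{-1/2})$ pieces of length at most $\epsilon_k^{1/2}$. On a piece where $|\mathcal DY_p|\le\epsilon_k$ somewhere, $Y_p$ varies by $O(k^C\epsilon_k)$. Such shifts therefore have measure $O(k^C\epsilon_k^{1/2})$.

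Both bounds are summable. By Borel–Cantelli, we can fix shifts for which neither event occurs for large $k$.

Let $m$ be the number of factors and $z$ their least absolute value at a time in $[k,k+1]$. Then $|\Gamma|\ge z^m$. If $z\le\epsilon_k$, the product rule also gives $|\mathcal D\Gamma|\ge\epsilon_k^m-z\cdot\mathrm{poly}$. One of these two bounds is at least a fixed negative power of $\tau$, which proves part 1.

*Part 2.* On the given interval, each $J_{ij}$ has range of length at most $\epsilon_0$. Its derivative is either almost everywhere at least $-2\tau^{-2}$ or almost everywhere at most $2\tau^{-2}$. On a late interval its total variation is therefore at most $2\epsilon_0$. Hence $\int\|J'\|_F\le1/(16D)$.

Among $D+1$ equally spaced points of $[-1/2,1/2]$, one has distance at least $1/(2D)$ from the initial spectrum of $J$. It keeps distance at least $1/(4D)$ throughout the interval. Let $\Pi(\tau)$ be the orthogonal projection onto the eigenspaces above this point. The spectral gap gives $\|\Pi'\|_F\le2D\|J'\|_F$, so $\int\|\Pi'\|_F\le1/8$. Also $\Pi$ commutes with $S$, and

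$$S\succeq-\tau^{-2}I\ \text{ on }\operatorname{ran}\Pi,\qquad S\preceq\tau^{-2}I\ \text{ on }\ker\Pi .$$

The matrix $\Omega=\Pi'\Pi-\Pi\Pi'$ is skew-symmetric and satisfies $\Pi'=[S+\Omega,\Pi]$. Thus the propagator $\Phi(\tau,s)$ of $\zeta'=(S+\Omega)\zeta$ satisfies $\Pi(\tau)\Phi(\tau,s)=\Phi(\tau,s)\Pi(s)$. Solutions obey $(\|\zeta\|^2)'=2\zeta^\top S\zeta$. On a late interval, both kernels in

$$\mathcal Gf(\tau)=\int_{s<\tau}\Phi(\tau,s)(I-\Pi(s))f(s)\,ds-\int_{s>\tau}\Phi(\tau,s)\Pi(s)f(s)\,ds$$

therefore have operator norm at most $2$. So $\|\mathcal Gf\|_\infty\le2\|f\|_{L^1}$, and $(\mathcal Gf)'=(S+\Omega)\mathcal Gf+f$.

Put $\rho=e^{-E(x(\tau))}$. By Taylor's theorem, $x+\rho\zeta$ is an exact solution precisely when $\zeta'=S\zeta+\mathcal R(\tau,\zeta)$, for a remainder $\mathcal R$ whose Lipschitz constant on $\|\zeta\|\le1$ is negligible. The value $\mathcal R(\tau,0)=(\nabla F(x)-x')/\rho$ is also negligible.

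Consider $\zeta\mapsto\mathcal G(\mathcal R(\cdot,\zeta)-\Omega\zeta)$ on the unit ball of bounded continuous functions. Since $\int\|\Omega\|\le1/4$, its Lipschitz constant is at most $1/2+o(1)$, and its value at zero is $o(1)$, as the left endpoint of the interval tends to infinity. It is therefore a contraction of the ball into itself. Its fixed point proves part 2. □

## D STORING A SEQUENCE IN AN O-MINIMAL STRUCTURE

In this section, we represent an arbitrary rapidly decreasing sequence by integrals of a definable function. Let $\beta(\sigma)$ be the probability density proportional to $e^{-1/(\sigma(1-\sigma))}$ on $(0,1)$, extended by zero.

**Lemma D.1 (Storage).** *Let $u_k\downarrow0$ satisfy $u_k-u_{k+1}\ge u_k^{N_1}$ for some $N_1\ge1$. Call a sequence flat if it is $O(u_k^m)$ for every $m$. Let $\beta_k$ be continuous probability densities on $[0,1]$, and let $\varphi_k:[0,1]\to\mathbb R$ be continuous and injective. Suppose that the real numbers $d_k$ and*

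$$\varepsilon_k=\|\beta_k-\beta\|_\infty+\|\varphi_k-u_k\|_\infty$$

*form flat sequences. Then there is a smooth $G:[0,1]^2\to\mathbb R$, definable in an o-minimal structure containing $\exp$, such that*

$$\int_0^1\beta_k(\sigma)\,G(\sigma,\varphi_k(\sigma))\,d\sigma=d_k\qquad\text{for all large }k. \tag{11}$$

*Finitely many such systems can be solved in the same structure.*

*Proof.* We seek $G(\sigma,u)=g(u)-e^{\sigma u}p(\sigma)$ with $g,p\in C^\infty(\mathbb R)$. Write $T_k(g,p)$ for the left side of (11), a continuous linear functional.

*Step 1: smooth solutions.* Fix a smooth $\psi$ equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/3,1/3]$. The functions $\psi_k(u)=\psi((u-u_k)/u_k^{N_1})$ have disjoint supports. After discarding finitely many $k$, these supports lie in $(0,1)$ and $\psi_k=1$ on the range of $\varphi_k$.

For a flat sequence $c$, the sum $\mathcal Ec=\sum_kc_k\psi_k$ is smooth, all its derivatives vanish at $0$, and $T_k(\mathcal Ec,0)=c_k$. Thus $(\mathcal Ed,0)$ solves (11).

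Let $\mathcal N=\bigcap_k\ker T_k$. For smooth $p$, put $\hat p(u)=\int_0^1\beta(\sigma)e^{\sigma u}p(\sigma)\,d\sigma$. If $\beta_k,\varphi_k$ were replaced by $\beta,u_k$, then $T_k(\hat p,p)$ would vanish. Hence $|T_k(\hat p,p)|\le C\varepsilon_k\|p\|_{L^1[0,1]}$, and

$$\big(\hat p-\mathcal E\,(T_k(\hat p,p))_k,\ p\big)\in\mathcal N. \tag{12}$$

*Step 2: finite jets are unconstrained.* We claim that elements of $\mathcal N$ realize any prescribed values of finitely many derivatives of $g$ and $p$ at finitely many points. By linear duality, it suffices to show that if finitely supported distributions $\Lambda_1,\Lambda_2$ satisfy $\Lambda_1g+\Lambda_2p=0$ on $\mathcal N$, then both vanish.

By (12), $|\Lambda_2p|\le C\|p\|_{L^1[0,1]}$ for all $p$. This forces $\Lambda_2=0$.

For $g\in C_c^\infty(\mathbb R\setminus\{0\})$, the pair $(g-\sum_kT_k(g,0)\psi_k,\,0)$ lies in $\mathcal N$. So $\Lambda_1g=\sum_k(\Lambda_1\psi_k)T_k(g,0)$. Only finitely many $\Lambda_1\psi_k$ are nonzero, and each $T_k(\cdot,0)$ is a measure without atoms because $\varphi_k$ is injective. As $\Lambda_1$ has finite support, it vanishes away from $0$.

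Thus $\Lambda_1g=\sum_jc_jg^{(j)}(0)$. Applying it to (12) gives $\int_0^1\beta(\sigma)\big(\sum_jc_j\sigma^j\big)p(\sigma)\,d\sigma=0$ for every $p$. Hence all $c_j$ vanish.

*Step 3: a generic solution is definable.* This step adapts Le Gal's genericity argument to an affine subspace. Assign to the unknown functions of all the systems disjoint closed subintervals of $[0,1]$, each identified affinely with $[0,1]$. Let $\mathcal A$ be the set of $f\in C^\infty(\mathbb R)$ whose restrictions solve the systems.

By Step 1, $\mathcal A$ is a nonempty closed affine subspace of a Fréchet space, so it is a Baire space. By Step 2 and smooth cutoffs, its direction space realizes all finite jets at distinct points.

For a tuple $z$ of $j$ distinct points, let $\mathrm{jet}_zf\in\mathbb R^{j(m+1)}$ list the derivatives of orders $0,\dots,m$. We can cover these tuples by countably many compact boxes $\mathcal B$ with the following property: some subspace $\mathcal W$ of the direction space, of dimension $j(m+1)$, is mapped isomorphically by $\mathrm{jet}_z$ for all $z\in\mathcal B$.

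Let $\mathcal V\subset\mathbb R^{j(m+2)}$ be a real algebraic set defined over $\mathbb Q$, of dimension less than $j(m+1)$. The set

$$\{f\in\mathcal A:\ (z,\mathrm{jet}_zf)\notin\mathcal V\text{ for all }z\in\mathcal B\}$$

is open by compactness. It is also dense. Indeed, for fixed $f$, the elements $w\in\mathcal W$ for which $f+w$ is not in this set form the image of the part of $\mathcal V$ over $\mathcal B$ under the smooth map

$$(z,\zeta)\mapsto(\mathrm{jet}_z|_{\mathcal W})^{-1}(\zeta-\mathrm{jet}_zf).$$

This image has measure zero because $\dim\mathcal V<\dim\mathcal W$.

There are countably many choices of $(j,m,\mathcal B,\mathcal V)$, so some $f\in\mathcal A$ lies in all these sets. A point of transcendence degree $e$ lies on an algebraic set over $\mathbb Q$ of dimension at most $e$. Hence every $(z,\mathrm{jet}_zf)$ has transcendence degree at least $j(m+2)-j$. Fact 2 applies to $f$, and all the functions $G$ are definable from $f|_{[0,1]}$ and $\exp$. □

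## E PROOF OF ASYMPTOTIC SHADOWING

In this section, we show that $\Gamma$ has no late zeros along $x$. Part 2 of Lemma C.1, applied to a half-line, then proves Theorem 5.1.

Suppose the zeros are unbounded. The function $\mathcal D\Gamma$ has a polynomial local Lipschitz constant along $x$. Part 1 of Lemma C.1 therefore gives $N'$ with the following property:

$(*)$ If $|\Gamma|\le\tau^{-N}/2$ at a late time $\tau$, then within distance $\tau^{-N'}$ of that time $\Gamma$ is monotone along $x$, with speed at least $\tau^{-N}/4$.

The late zeros thus form a sequence $\tau_k\uparrow\infty$ with $\tau_{k+1}-\tau_k\ge\tau_k^{-N'}$. Throughout, $k$ is large. Put

$$\theta(\tau)=e^{-\tau^a/7},\qquad \theta_k=\theta(\tau_k),\qquad I_k=[\tau_k-\theta_k^{1/2},\ \tau_k+\theta_k^{1/2}].$$

The intervals $I_k$ are disjoint, and $\theta=\theta_k(1+\mathrm{negl})$ on $I_k$. Lemma C.1 gives exact solutions $x_k$ on $[\tau_k,\tau_{k+1}]$ with $\|x_k-x\|\le\theta^7$. By Gronwall's inequality, $x_{k-1}$ and $x_k$ both extend over $I_k$ and stay within $O(\theta_k^7)$ of $x$ there.

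*Step 1: three pulses.* Fix a smooth definable $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define functions of $(\tau,x)$ by

$$\sigma=\frac{\Gamma\,\mathcal D\Gamma}{\theta},\qquad b_j=\theta^2\,\chi(\tau^{N+1}\Gamma)\,\beta(\sigma-j),\qquad j=0,1,2 .$$

Along $x_k$, the pulses $b_j$ vanish outside the intervals $I_l$. Indeed, $b_j\ne0$ requires $|\Gamma|\le2\tau^{-N-1}$ and $|\Gamma\,\mathcal D\Gamma|\le3\theta$. The values of $\Gamma$ and $\mathcal D\Gamma$ on $x_k$ and on $x$ differ by at most $\mathrm{poly}\cdot\theta^7$. Lemma C.1 then gives $|\mathcal D\Gamma|\ge\tau^{-N}/2$, and hence $|\Gamma|\le\mathrm{poly}\cdot\theta$ on both curves. By $(*)$, some $\tau_l$ lies within $\mathrm{poly}\cdot\theta$ of $\tau$, so $\tau\in I_l$.

*Step 2: the middle pulse performs the jump.* For $y\in\mathbb R^D$ with $\|y\|\le1$, let $\xi_y$ solve

$$\xi'=\nabla F(\xi)+b_1(\tau,\xi)\,y$$

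on $I_k$, starting on $x_{k-1}$ at the left endpoint. Gronwall's inequality gives $\xi_y-x=O(\theta_k^2)$.

Put $c_k=\mathcal D\Gamma(\tau_k,x(\tau_k))$, so that $\tau_k^{-N}\le|c_k|\le\mathrm{poly}$. Along $\xi_y$, the function $\Gamma$ is negligible, while $\Gamma'$ and $\mathcal D\Gamma$ both equal $c_k(1+\mathrm{negl})$. Consequently, uniformly in $y$, the factor $\chi$ equals $1$ on $I_k$, $\sigma$ is negligible at $\tau_k$, and

$$\sigma'=\frac{c_k^2}{\theta_k}(1+\mathrm{negl})\quad\text{on }I_k. \tag{13}$$

Thus $\sigma$ increases through $[0,3]$ in the interior of $I_k$. The pulses $b_0,b_1,b_2$ occur once each, in that order and without overlap. Each has integral $\kappa_k(1+\mathrm{negl})$, where $\kappa_k=\theta_k^3/c_k^2$.

Another application of Gronwall's inequality gives $\|\xi_y-x_{k-1}\|\le2\kappa_k\|y\|$. Integrating the equation, the value $e_k(y)$ of $\xi_y-x_{k-1}$ at the right endpoint satisfies

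$$\|e_k(y)-\kappa_ky\|\le\tfrac12\kappa_k\|y\|.$$

Let $e_k^*=O(\theta_k^7)$ be the value of $x_k-x_{k-1}$ there. The continuous map $y\mapsto y-(e_k(y)-e_k^*)/\kappa_k$ preserves the closed ball of radius $2\|e_k^*\|/\kappa_k<1$. Brouwer's theorem gives $y_k$ with $e_k(y_k)=e_k^*$ and

$$\|y_k\|/\kappa_k\le\mathrm{poly}\cdot\theta_k. \tag{14}$$

Let $\hat x$ be the smooth curve that equals $\xi_{y_k}$ on $I_k$ and $x_k$ between $I_k$ and $I_{k+1}$. This curve is now fixed.

*Step 3: the outer pulses load and erase $y_k$.* We seek maps $G_0,G_2:[0,1]^2\to\mathbb R^D$ such that, along $\hat x$,

$$\int_{I_k}b_0\,G_0(\sigma,1/\tau)\,d\tau=y_k,\qquad \int_{I_k}b_2\,G_2(\sigma-2,1/\tau)\,d\tau=-y_k. \tag{15}$$

In the equation for $G_j$, divide by $\int_{I_k}b_j\,d\tau$ and use $\sigma-j$ as the variable of integration. Each coordinate then has the form (11), with $u_k=1/\tau_k$ and with $\varphi_k$ equal to $1/\tau$ expressed in the new variable.

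The hypotheses of Lemma D.1 hold. The spacing of the $u_k$ follows from that of the $\tau_k$. By (13), $\varphi_k$ is injective and $\beta_k=\beta\,(1+\mathrm{negl})$. The interval $I_k$ has negligible length, and the right sides are negligible by (14). Negligible sequences are flat in $u_k$.

We obtain smooth $G_0,G_2$ satisfying (15), definable in one o-minimal structure $\mathcal S$ that contains $\exp$. Consider the autonomous system

$$\tau'=1,\qquad x'=\nabla F(x)+b_1y,\qquad y'=b_0\,G_0(\sigma,1/\tau)+b_2\,G_2(\sigma-2,1/\tau), \tag{16}$$

where each product is zero outside the support of its pulse. By (15), it has a solution $(\tau,\hat x,\hat y)$ in which $\hat y=0$ outside the intervals $I_k$ and $\hat y=y_k$ during the middle pulse in $I_k$. The function $\hat y$ is bounded. This solution enters and leaves the definable set $\{b_1>0\}$ infinitely often.

*Step 4: the system is a gradient flow.* Write the vector field in (16) as $\nabla V+Y$, where $V(\tau,x,y)=\tau+F(x)$. For a large $\tau_*$, replace $Y$ by zero on $\tau\le\tau_*$, and elsewhere multiply it by

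$$\big(1-\chi(\tau/\tau_*)\big)\ \chi\big((\|x\|^2+\|y\|^2)/\tau^{2C_0+1}\big).$$

This does not affect our solution at late times.

The new $Y$ is smooth and $\mathcal S$-definable on all of $\mathbb R^{2D+1}$. On its support, $\|(\tau,x,y)\|\le\mathrm{poly}$, while $Y$ and its first derivatives are at most $\mathrm{poly}\cdot\theta$. They therefore decay faster than every power of $\|(\tau,x,y)\|$. For large $\tau_*$ we also have $\|Y\|\le1/4$.

With $\zeta=\nabla V$, so that $\|\zeta\|\ge1$, define

$$B=I+\frac{Y\zeta^\top+\zeta Y^\top}{\|\zeta\|^2}-\frac{\langle Y,\zeta\rangle\,\zeta\zeta^\top}{\|\zeta\|^4}.$$

This matrix is symmetric, satisfies $\|B-I\|_{\mathrm{op}}\le3/4$, and has $B\nabla V=\nabla V+Y$. Because $V$ is regular, $M=B^{-1}$ meets the decay assumption of Fact 1 in the structure $\mathcal S$. Our solution must then be eventually inside or eventually outside $\{b_1>0\}$. This contradicts Step 3 and proves Theorem 5.1. □

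## F MAXIMUM MARGIN AND TIME SCALES

In this section, we prove Theorem 4.3. Let $\Theta^\circ$ be the given flow, or the flow supplied by Theorem 4.2. In both cases $\alpha\sim\log t$ and $\|\Theta^\circ\|=O(\log t)$. In the second case, every regular function $\phi$ satisfies

$$\phi(\Theta_k)-\phi(\Theta^\circ(\eta k))=\tilde O(k^{-\kappa}). \tag{17}$$

*Proof of part 1.* The curve $(t,\Theta^\circ(t))$ is a gradient trajectory of $t-\mathcal L(\Theta)$. Apply Fact 1 with $M=I$ to the sets $\{\phi>c\}$. It shows that every definable function $\phi(t,\Theta)$ has a limit in $[-\infty,\infty]$ along this curve. Equation (17) transfers the limits of regular functions to the iterates. □

We will use the following consequence. Let $\phi,\psi$ be smooth and definable near the tail of the curve, with $\psi\to\infty$ and $\dot\psi>0$. The ratio $\dot\phi/\dot\psi$ is a definable function of $(t,\Theta)$, so it has a limit. L'Hôpital's rule then gives

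$$\lim\dot\phi/\dot\psi=\lim\phi/\psi. \tag{18}$$

*Proof of part 2.* We first work on $\Theta^\circ$. By (5), $r$ and every $\|W_j\|^2$ have derivative $2\lambda\bar m>0$. The estimates (8) hold with $\varepsilon=0$. They show that $\Psi$ is nondecreasing and $\|d\Theta^\circ/d\alpha\|\le\|H\|/(L\alpha)$. If $r$ were bounded, then $\|\Theta^\circ\|=O(\log\alpha)$. This is impossible because $\alpha\to\infty$ and $\alpha$ has polynomial growth in $\Theta$. Hence $r\to\infty$.

The bounded definable matrices $W_j/\sqrt r$ converge to matrices $\bar W_j$ of unit norm. The differences $W_j^\top W_j-W_{j+1}W_{j+1}^\top$ are constant along the flow, since the loss depends on $H$ only through the product $v$. Therefore $\bar W_j^\top\bar W_j=\bar W_{j+1}\bar W_{j+1}^\top$. Descending from the column $\bar W_L$, we obtain unit vectors $u_0,\dots,u_{L-1}$ and $u_L=1$ with $\bar W_j=u_{j-1}u_j^\top$. Thus $v/r^{L/2}\to u_\infty:=u_0$.

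Apply (18) to the entries of $W_1$, with $\psi=\sqrt r$. Since $\dot W_1=\lambda\,b\,(W_2\cdots W_L)^\top$,

$$\frac{r^{L/2}\,b}{\bar m}\Big(\frac{W_2\cdots W_L}{r^{(L-1)/2}}\Big)^{\!\top}\longrightarrow u_\infty u_1^\top .$$

The vector in parentheses tends to $u_1$, with an empty product read as $1$. Hence

$$r^{L/2}\,b/\bar m\longrightarrow u_\infty. \tag{19}$$

The regular functions $H,r,v,b,\bar m,\alpha$ are all $\tilde O(1)$, and $r,\bar m\to\infty$. By (17), all the limits above also hold for the iterates. By (5) and (6), $q\sim\bar m\sim\alpha\sim\log\mathcal T$.

Let $w=\mathrm{SVM}(s)$ for the current features. Then $w^\top b\ge\sum_i\omega_i\ge1$, so (19) gives

$$\|w\|\ge1/\|b\|=(1+o(1))\,\|v/q\|.$$

The vector $v/q$ is feasible, and $w$ is the projection of the origin onto the convex feasible set. Therefore $\|v/q-w\|^2\le\|v/q\|^2-\|w\|^2=o(\|w\|^2)$. □

*Proof of part 3.* Bounded features converge by part 1, with the same limits on the iterates and on $\Theta^\circ$. Hence $q/\|v\|\to\gamma_\infty=\min_iu_\infty^\top s_i^\infty$. This is also the limit of $\Psi$, which is positive and nondecreasing on the tail of $\Theta^\circ$. So $\gamma_\infty>0$, and both $v/q$ and $v/\log\mathcal T$ tend to the feasible vector $w_\infty=u_\infty/\gamma_\infty$.

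Since $\sum_i\omega_i\to1$, (19) becomes $\sum_i\pi_i^\infty s_i^\infty=\gamma_\infty u_\infty$. Pairing with $w_\infty$ gives $\sum_i\pi_i^\infty(w_\infty^\top s_i^\infty-1)=0$, a sum of nonnegative terms. These are the stationarity and complementary slackness conditions with multipliers $\pi_i^\infty/\gamma_\infty^2$. This proves (3).

Finally, $\gamma_\infty r^{L/2}\sim\log t$ on $\Theta^\circ$. Apply (18) with $\phi=\gamma_\infty r^{L/2}$ and $\psi=\log t$, using $\dot r=2\lambda\bar m$:

$$L\,\gamma_\infty\,r^{L/2-1}\,\lambda\,\bar m\sim1/t .$$

Substituting $\bar m\sim\log t$, $r\sim(\log t/\gamma_\infty)^{2/L}$ and $\lambda\sim\mathcal L$ gives (4) on the flow. By (17), the values of $\alpha$ on the iterates and on the flow differ by $o(1)$. Since $\mathcal L\sim e^{-\alpha}/n$, (4) holds for the iterates as well. □
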